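# FedGrid: Near-Minimax Personalized Federated Classification with Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Clients in Federated Learning (FL) often hold side information that a shared model can use to personalize its predictions. Collins et al. proposed a framework for this setting and left open a learning-theoretic characterization of its benefit. We give one, up to logarithmic factors, for classification with finitely many labels.

Suppose $M$ clients hold $n$ examples each, $N=Mn$, and their input distributions are bounded by $\rho$ times an unknown common distribution. Consider grids with inputs as rows and side-information values as columns, having at most $\rho N$ cells and $M$ columns. Let $D$ be the size of the largest shattered subset of such a grid, capped at $N$. For every model class, the noiseless minimax error is $\tilde O(D/N)$. It is also $\tilde\Omega(D/N)$ if some input always receives the same label. Without that condition, the same dimension at smaller scales determines the minimax excess risk under arbitrary label noise.

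The noiseless upper bound is attained by a protocol that uses polylogarithmically many rounds and uploads $\tilde O(D)$ examples. The results are statistical: we claim neither computational efficiency nor privacy.

## 1 Introduction

Federated learning trains models on data spread over many devices [2]. When clients label the same input differently, a single predictor cannot serve them all. Client-specific parameters address this, but a device with a handful of examples cannot estimate them. The PerFedSI framework of Collins, Diao, Roosta, Ding and Zhang [1] instead learns one function $f(x,z)$ of the input $x$ and the client's side information $z$. They analyze two linear models, and close by asking for a learning-theoretic characterization of what side information provides.

Existing theory gives two partial answers. Multi-task bounds use the VC dimension of the model class on $M$ clients [3–5]. They allow unrelated input distributions, and for this reason can miss the benefit entirely (Appendix B). The theory of product spaces exploits similar input distributions and identifies which classes are learnable [6–10]. Its bounds use the dimensions of one-variable slices, which do not determine the rate of a given class.

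We determine the rate class by class, from identical to arbitrary input distributions. Our contributions are:

- **A characterization of the minimax risk.** One combinatorial function, the *grid dimension*, gives the minimax classification risk up to logarithmic factors for all $M$, $n$ and $\rho$. This holds in both the agnostic and realizable cases. The realizable lower bound assumes a null input (Assumption 3.2).
- **A federated protocol that attains the realizable rate.** FedGrid needs only an upper bound on $\rho$, with no other knowledge of the distributions. The fraction of examples it uploads is at most its error bound.
- **The benefit of side information.** We obtain a formula for the factor by which side information reduces the realizable error. We also show that for a fixed class with a null input, and fixed $n$ and $\rho$, this error is $\tilde\Theta(1/M)$, is $\tilde\Theta(1/\sqrt M)$, or does not vanish.

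**Notations.** We write $[N]=\{1,\dots,N\}$. Logarithms are natural unless marked. The letters $c,C$ denote positive absolute constants that may change between lines. We put $\ell=\log(2N|\mathcal Y|)$, where $\mathcal Y$ is the label set. Tildes hide fixed powers of $\ell$.

## 2 FedGrid

Let $\mathcal F$ be a class of at least two functions $\mathcal X\times\mathcal Z\to\mathcal Y$, with $\mathcal Y$ finite. We take $\mathcal X$ and $\mathcal Z$ countable to avoid questions of measurability.

Client $m\in[M]$ has side information $z_m$ and a distribution $p_m$ on $\mathcal X\times\mathcal Y$, with input marginal $q_m$. It holds $n\ge1$ examples from $p_m$. All $N=Mn$ examples are independent. The population has **heterogeneity at most $\rho$** if

$$q_m\le\rho\mu\quad\text{for all }m,\text{ for some distribution }\mu\text{ on }\mathcal X. \tag{1}$$

Identical input distributions give $\rho=1$, any $k$ distinct ones allow $\rho=k$, and $\rho=M$ is no restriction. We therefore take $\rho\in[1,M]$. Condition (1) does not constrain the labels.

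A learner sees the examples and side information and returns predictors $\hat h_1,\dots,\hat h_M$. Its excess risk is

$$\frac1M\sum_m p_m\{\hat h_m(x)\ne y\}-\inf_{f\in\mathcal F}\mathcal L(f),\qquad \mathcal L(f):=\frac1M\sum_m p_m\{f(x,z_m)\neq y\}.$$

Let $\mathcal R_{\rm agn}$ be the minimax expected excess risk over populations satisfying (1). Let $\mathcal R_{\rm real}$ be the same quantity over *realizable* populations, in which one $f\in\mathcal F$ generates every label as $y=f(x,z_m)$.

### 2.1 The Local Predictor

Call a pair $\xi=(x,z)$ a *cell*. For a nonempty finite multiset $W$ of cells, let $\pi_W$ be the product of its two empirical marginals. Thus $\pi_W$ forgets which input was paired with which side information.

An *$\varepsilon$-cover under $\pi$* is a subset of $\mathcal F$ containing, for each $f\in\mathcal F$, some $g$ with $\pi\{f\ne g\}\le\varepsilon$. For each finitely supported $\pi$, fix a smallest one, $\mathcal C(\pi)$.

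Given labeled cells $W$, define the predictor $h_W$ at a query $\xi$ as follows. Give each $g\in\mathcal C(\pi_{W+\xi})$ the weight $2^{-(\text{mistakes of }g\text{ on }W)}$, and return the weighted plurality of the labels $g(\xi)$. Ties are broken by a fixed rule throughout. A client that knows $W$ can evaluate $h_W$ on its own device.

**Algorithm.** FedGrid has parameters $\varepsilon,t,T,\lambda_*$, set in (3) and (6). It builds predictors $h_1,\dots,h_T$ using Freund's boost-by-majority weights [11]. Put

$$\Phi_k(e)=\Pr\{e+\mathrm{Bin}(T-k,1/4)\ge T/2\}.$$

In stage $k$, an example misclassified by $e$ of the predictors $h_1,\dots,h_{k-1}$ has weight $w_k=\Phi_k(e+1)-\Phi_k(e)\in[0,1]$. In a *round at rate $\lambda$*, each example $(x,z_m,y)$ not yet uploaded is uploaded independently with probability $\lambda w_k$. Stage $k$ has three steps.

1. Run probing rounds at rates $2^{-i}\lambda_*$ for $i=\lceil\log_2N\rceil,\dots,1,0$. Stop early if one returns at least $t$ examples.
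2. Run one more round at the last rate used. Call its output $W_k$.
3. Broadcast $W_k$, which defines $h_k=h_{W_k}$.

The output is the plurality vote of $h_1,\dots,h_T$. If any round reaches $32t$ uploads, the server aborts and outputs a fixed constant predictor.

**Remark 2.1** (No local parameters)**.** The output is one global function of $(x,z)$, as in PerFedSI, although it need not belong to $\mathcal F$. The server sees $z_m$ only if client $m$ uploads an example. Our lower bounds allow centralized learners with a separate predictor for each client.

## 3 Theoretical Analysis

A set $\Sigma$ of cells is *shattered*, in the sense of Natarajan, if there are labels $y_0(\xi)\ne y_1(\xi)$ for $\xi\in\Sigma$ with the following property. For every $\sigma\in\{0,1\}^\Sigma$, some $f_\sigma\in\mathcal F$ has $f_\sigma(\xi)=y_{\sigma_\xi}(\xi)$ on $\Sigma$. For binary labels this is VC shattering.

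**Definition 3.1** (Grid dimension)**.** For $S\ge1$, let $V(S)$ be the largest size of a shattered subset of a grid $A\times B\subseteq\mathcal X\times\mathcal Z$ with $|A||B|\le S$ and $|B|\le M$. For $s\in[N]$, put

$$D(s)=\min\{s,V(\rho s)\}.$$

The function $V$ is nondecreasing and $1\le V(S)\le S$. It depends on how shattered sets are arranged: $v$ cells in one column need a grid of area $v$, whereas $v$ cells on a diagonal need area $v^2$.

**Assumption 3.2** (Null input)**.** There is an input $x_\perp$ such that $f(x_\perp,z)$ is the same for all $f$ and $z$.

Such an input can be adjoined to any class without changing $V$. We use it only for realizable lower bounds, where some condition is necessary. For example, if labels are an arbitrary function of $z$ alone, one example per client gives zero error.

**Theorem 3.3** (Informal)**.** *For every $\mathcal F$, $M$, $n$ and $\rho\in[1,M]$,*

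$$\mathcal R_{\rm real}=\tilde\Theta\Big(\frac{D(N)}N\Big),\qquad \mathcal R_{\rm agn}=\tilde\Theta\Big(\max_{s\in[N]}\frac{D(s)}{\sqrt{sN}}\Big),$$

*where the realizable lower bound requires Assumption 3.2. FedGrid attains the realizable upper bound in $O(\ell^2)$ rounds with $\tilde O(D(N))$ uploaded examples.*

Appendix C contains the formal statement and the proof.

**Benefit of side information.** Let $\mathcal F^\circ$ consist of the functions $(x,i)\mapsto f(x,\zeta(i))$, for $f\in\mathcal F$ and arbitrary $\zeta:\mathbb N\to\mathcal Z$. A realizable population whose $z_m$ are hidden is a realizable population for $\mathcal F^\circ$, with the client index as side information. Conversely, a learner for the hidden problem learns $\mathcal F^\circ$ by ignoring the side information. The two minimax errors are therefore equal. Under Assumption 3.2, applying the theorem to both classes gives

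$$\frac{\text{realizable minimax error without side information}}{\text{realizable minimax error with side information}}=\tilde\Theta\Big(\frac{D_{\mathcal F^\circ}(N)}{D_{\mathcal F}(N)}\Big).$$

Appendix B evaluates this ratio for a linear classifier whose bias is monotone in $z$. There it can reach $\sqrt{M/(\rho n)}$, although the VC dimensions of the two classes on $M$ clients agree up to logarithms.

## 4 Consequences

Let $a$ be the supremum of the sizes of shattered sets within one column, that is, with $z$ fixed. Let $b$ be the corresponding supremum within one row.

**Corollary 4.1** (Three rates)**.** *Fix $n$, $\rho$ and a class satisfying Assumption 3.2. As $M\to\infty$, exactly one of the following holds.*

| Class | $\mathcal R_{\rm real}$ | $\mathcal R_{\rm agn}$ |
|---|---|---|
| Shattered sets have bounded size | $\tilde\Theta(1/M)$ | $\tilde\Theta(1/\sqrt M)$ |
| Their sizes are unbounded, but $a,b<\infty$ | $\tilde\Theta(1/\sqrt M)$ | $\tilde\Theta(1/\sqrt M)$ |
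| $a=\infty$ or $b=\infty$ | $\ge 1/(8n)$ | $\ge 1/(8n)$ |

*Proof.* In the first case $V$ is bounded.

In the second, a shattered subset of $A\times B$ has at most $\min\{a|B|,b|A|\}$ cells, so $V(S)\le\sqrt{abS}$. Any $v$ cells fit in a grid with at most $v$ rows and $v$ columns, so $V(S)\ge\min\{M,\lfloor\sqrt S\rfloor\}$. Theorem 3.3 now gives the first two rows.

If $a=\infty$, give all clients the same $z$ and the uniform distribution on $2N$ shattered inputs. Under a random $f_\sigma$, the error is at least $1/4$.

If $b=\infty$, take shattered cells $(x,z_1),\dots,(x,z_M)$ and a random $f_\sigma$. Let each input be $x$ with probability $1/(2n)$ and $x_\perp$ otherwise. Each client misses $x$ with probability at least $1/2$, and its label is then independent of the data. The error is at least $1/(8n)$. ∎

**Empirical risk minimization is not enough.** Take the binary functions that are constant except on a set meeting each row and column at most once. Then $a,b\le3$, so the risk is $\tilde O(M^{-1/2})$ when $n=\rho=1$. Now let the $z_m$ be distinct, the inputs uniform on a very large set, and all labels zero. With high probability, the function equal to zero exactly on the training cells belongs to the class. It minimizes the training loss and has error close to one. This adapts the permutation example of [10].

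**Conclusion.** For classification, the grid dimension describes how clients, local examples, input heterogeneity and side information together determine the minimax risk. We have not optimized the logarithms or the constants, which are large. FedGrid uploads raw examples and computes covers, and our agnostic learner is centralized. Efficient or private versions, and real-valued losses, remain open.

## A Related Work

**Personalized FL.** Collins et al. [1] analyze FedAvg for inductive matrix completion on the event that its iterates remain regular. Mansour et al. [12] give generalization bounds for three personalization schemes. Chen et al. [13] obtain minimax rates in terms of the distance between client optima. Bounds for general multi-task classes [3–5] use capacity over all tasks jointly. This corresponds to our endpoint $\rho=M$, where $D(N)$ is the Natarajan dimension on $M$ clients, capped at $N$.

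**Learning in product spaces.** Slice dimensions characterize learnability and uniform estimation under product measures [6, 7], as well as the existence of uniformly bounded covers [8, 9]. Lemma C.2 is a two-factor covering bound of this kind, in the form we need.

The closest work is by Holzman, Moran and Shlimovich [10], who allow dependent coordinates and any number of factors. They show that finite slice dimensions characterize uniform estimability. The qualitative boundary between the last two rows of Corollary 4.1 is the counterpart of these results. For two factors and density at most $\rho$ relative to the product of the marginals, their sample bound for uniform estimation is $\tilde O(\max(a,b)^2\rho^2/\epsilon^4)$. They ask for an invariant that governs rates. We answer the analogous question for two-factor classification. In terms of slices alone, our bound is $\tilde O(ab\rho/\epsilon^2)$.

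**Techniques.** Condition (1) is the smoothness condition of [14], with an unknown base measure. Studying a random element of a packing given its values on a sample follows Haussler [15]. Leave-one-out prediction follows [16], and boosting was used to save communication in [17, 18]. Our agnostic learner combines sample compression [19], the relabeling reduction of [20], and Dudley's chaining. The lower bounds use Assouad's method and the entropy derivative behind the area theorem of coding theory [21].

## B Model 1 Example: A Monotone Personalized Bias

In the concatenation model (Model 1) of [1], side information shifts the logit. Consider

$$f(x,z)=1\{\langle\theta,x\rangle+\beta(z)\ge0\},\qquad x\in\mathbb Q^d,\ z\in\mathbb Q,$$

where $\theta\in\mathbb R^d$ and $\beta$ is any nondecreasing function, for instance of the user's age. Adjoin a null input and suppose $N\ge d$.

On a $K\times L$ grid, $\theta$ induces at most $K^{2d}$ weak orderings of the rows, by the count of faces in a hyperplane arrangement. Given the ordering, a label pattern is determined by its nondecreasing column sums. There are at most $\binom{K+L}{L}\le(K+L)^{\min(K,L)}$ choices of these. Hence

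$$V(S)\le C\big(d+\min\{M,\sqrt S\}\big)\log(2S).$$

In the other direction, the $d$ basis vectors are shattered within one column. The diagonal cells $(-ie_1,i)$ are shattered by $\theta=e_1$ and $\beta(i)=i\pm1/3$. Therefore

$$\mathcal R_{\rm real}=\tilde\Theta\Big(\frac d{Mn}+\min\Big\{\frac1n,\sqrt{\frac\rho{Mn}}\Big\}\Big).$$

When $z$ is hidden, the biases are arbitrary. A grid then carries at most $K^{2d}(K+1)^L$ patterns, and a $1\times M$ grid is shattered. The error becomes $\tilde\Theta(d/(Mn)+1/n)$. Up to logarithms, side information therefore helps exactly when $M$ is large compared with both $d$ and $\rho n$.

## C Minimax Rates with Side Information

### C.1 Further Background

Index the examples by $j\in[N]$. Let $P_j$ be the law of the cell of example $j$, and put $P=N^{-1}\sum_jP_j$. If $\nu$ is the empirical distribution of $z_1,\dots,z_M$, then (1) gives $P\le\rho\,\mu\times\nu$.

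We use Natarajan's lemma [22, Lemma 29.4]. It states that a class on at most $S$ points, shattering no set of more than $v$ points, has at most $(S|\mathcal Y|^2)^v$ members. We also use the standard inequalities of Bernstein, Hoeffding, Pinsker and Fano. Shannon entropy is denoted by $H$.

### C.2 Proof Sketch

The grid dimension bounds covers under a known product measure (Lemma C.2). The difficulty is that $P$ is unknown and is not a product. Estimating a product measure and then passing to $P$ would multiply the estimation error by $\rho$.

We instead show that a sparse set of cells, chosen without knowing how the sample pairs inputs with side information, contains only a small constant fraction of the sample (Lemma C.3). This gives a weak learner from $\tilde O(V(\rho N))$ examples (Lemma C.4). Its domination hypothesis survives filtering of the data, so it can be boosted (Lemma C.5). Chaining the resulting compression schemes handles noise (Lemma C.6).

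For the lower bounds, we place clients on a grid containing a large shattered set (Lemmas C.7–C.9).

### C.3 Formal Theorem Statement and Proof

**Theorem C.1** (Formal)**.** *In the setting of Section 2, let $\Gamma=\max_{s\in[N]}D(s)/\sqrt{sN}$.*

1. *On every realizable population satisfying (1), FedGrid has expected error at most $C\ell^6D(N)/N$. It uses at most $C\ell^2$ rounds and $C\ell^5D(N)$ uploaded examples.*
2. *Under Assumption 3.2, $\mathcal R_{\rm real}\ge c\,D(N)/(N\ell^2)$.*
3. *$c\,\Gamma\le\mathcal R_{\rm agn}\le C\ell^7\,\Gamma$.*

For a scale $S\in[1,N^2]$, put

$$v=V(S),\qquad J=\lfloor\log_2S\rfloor,\qquad \kappa=v\log(S|\mathcal Y|^2), \tag{2}$$

$$\varepsilon=60(J+1)^2\kappa/2^J. \tag{3}$$

Every grid allowed in the definition of $V(S)$ carries at most $e^\kappa$ label patterns. Also $S\varepsilon\le Cv\ell^3$.

**Lemma C.2** (Covers)**.** *Let $\pi=\mu'\times\nu'$ be finitely supported, with $|\mathrm{supp}\,\nu'|\le M$. Then $|\mathcal C(\pi)|\le2e^{(J+1)\kappa}$.*

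*Proof.* Let $\mathcal P\subseteq\mathcal F$ be a maximal set with pairwise distances $\pi\{f\ne g\}>\varepsilon$. It is a finite $\varepsilon$-cover. Independently draw $f$ uniformly from $\mathcal P$, inputs $x,x_1,\dots,x_{2^J}\sim\mu'$, and $z_1,\dots,z_{2^{J+1}}\sim\nu'$. Define

$$G_j=\{x_1,\dots,x_{2^{J-j}}\}\times\{z_1,\dots,z_{2^j}\}\quad(0\le j\le J),\qquad G_{J+1}=\emptyset.$$

Draw $g$ uniformly among the members of $\mathcal P$ that agree with $f$ on all the $G_j$. Given the points, $g$ is also uniform on $\mathcal P$, and $\Pr\{f=g\}\le e^{(J+1)\kappa}/|\mathcal P|$. It suffices to prove $\mathbb E\,\pi\{f\ne g\}\le\varepsilon/2$, since this forces $\Pr\{f=g\}\ge1/2$.

*Entropy of a fresh row.* Let $\mathbf a_j=(f(x,z_l))_{l\le2^j}$ and $\mathbf b_j=(g(x,z_l))_{l\le2^j}$. Let $Q_j$ be the conditional law of $\mathbf a_j$ given the points and $f|_{G_j}$. With $\delta=\kappa/2^J$, we claim

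$$\mathbb E\log\frac1{Q_j(\mathbf b_j)}=H(\mathbf a_j\mid\text{points},f|_{G_j})\le2^j\delta. \tag{4}$$

The equality holds because $f$ and $g$ have the same law given the points and define the same $Q_j$.

For $j\le J$, the chain rule splits the entropy of $f|_{G_j}$, which is at most $\kappa$, into $2^{J-j}$ conditional row entropies. Each is at least the entropy in (4), because the rows are exchangeable and conditioning reduces entropy. For $j=J+1$, the row consists of two grids of at most $2^J$ cells each, so its entropy is at most $2\kappa$. This proves (4).

*The first column.* Let $\Delta_j$ be the expected fraction of coordinates on which $\mathbf a_j$ and $\mathbf b_j$ differ. Fix a mode of $Q_0$. Every other label has $Q_0$-probability at most $1/2$, so (4) gives $\Delta_0\le2\delta/\log2\le3\delta$.

*Doubling the number of columns.* For $j\ge1$, let $u(\mathbf b)$ and $u'(\mathbf b)$ count the disagreements of $\mathbf b$ with $\mathbf a_j$ in the first and second halves. Swapping $z_l$ with $z_{l+2^{j-1}}$, for $l\le2^{j-1}$, preserves $G_j$ and the joint law of $f$ and the points. It permutes the coordinates of $\mathbf a_j$ and $Q_j$ together. Averaging over independent swaps gives, for $0<\alpha<1$,

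$$\mathbb E\sum_{\mathbf b}Q_j(\mathbf b)(1-\alpha)^{u(\mathbf b)}(1+\alpha)^{u'(\mathbf b)}\le1,$$

because each pair contributes an average factor of $1$ or $1-\alpha^2$. Keep only the term $\mathbf b=\mathbf b_j$ and apply Jensen's inequality and (4):

$$\log(1+\alpha)\,\mathbb Eu'(\mathbf b_j)\le\log\tfrac1{1-\alpha}\,\mathbb Eu(\mathbf b_j)+2^j\delta.$$

Take $\alpha=1/(2J+3)$, and use $\log(1+\alpha)\ge\frac{\alpha}{1+\alpha}$ and $\log\frac1{1-\alpha}\le\frac\alpha{1-\alpha}$. Then $\Delta_j':=\mathbb Eu'(\mathbf b_j)/2^{j-1}$ satisfies

$$\Delta'_j\le\Big(1+\frac1{J+1}\Big)\Delta_{j-1}+4(J+2)\delta.$$

The same bound holds for $\Delta_j=(\Delta_{j-1}+\Delta'_j)/2$. Iterating,

$$\Delta'_{J+1}\le e\big(3+4(J+1)(J+2)\big)\delta\le30(J+1)^2\delta=\varepsilon/2.$$

Finally, $x$ and the $z_l$ with $l>2^J$ are independent of $(f,g)$. Hence $\Delta'_{J+1}=\mathbb E\,\pi\{f\ne g\}$. ∎

A *filtered sample* is a multiset $W$ formed by finitely many independent sources. Source $j$ contributes at most one cell, and contributes $\xi$ with probability $\Lambda_j(\xi)$. The *intensity* of $W$ is $\Lambda=\sum_j\Lambda_j$. Its total mass is $\tau=\mathbb E|W|$.

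**Lemma C.3** (Forgetting the pairing)**.** *Let $W$ be a filtered sample with $\Lambda\le S\,\mu\times\nu$. For nonempty $W$, let $E(W)$ be a set of cells that depends only on $\pi_W$ and satisfies $\pi_W(E(W))\le\varepsilon$. Let $k(W)$ count the elements of $W$ in $E(W)$, with $k(\emptyset)=0$. If $\beta:=\tau/(S\varepsilon)>1$, then*

$$\mathbb E\,k(W)\le8e\tau/\log\beta.$$

*Proof.* Summing over the sets of $r$ contributing sources gives

$$\mathbb E\big[\beta^{k(W)}1_{|W|=r}\big]\le\frac1{r!}\int\beta^k\,d\Lambda^{\otimes r}.$$

On the support of $\mu\times\nu$, define $\phi$ and $\psi$ by

$$\phi(z)=\frac{\sum_x\Lambda(x,z)}{\tau\nu(z)},\qquad \Lambda(x,z)=\tau\,(1+\phi(z))\,\psi(x,z)\,\mu(x)\nu(z).$$

Then $\mathbb E_\nu\phi=1$ and $0\le\psi\le S/\tau$. Moreover, $\mathbb E_{x\sim\mu}\psi(x,z)\le1$ for every $z$. With independent $x_i\sim\mu$ and $z_l\sim\nu$, the integral equals

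$$\tau^r\,\mathbb E\Big[\prod_{l\le r}(1+\phi(z_l))\prod_{i\le r}\psi(x_i,z_i)\beta^{1_E(x_i,z_i)}\Big]. \tag{5}$$

Permuting the $z_l$ preserves their law, the first product and the set $E$. We may therefore average the second product over all $r!$ pairings of inputs with side information. Put

$$\psi_i=\frac1r\sum_l\psi(x_i,z_l),\qquad \eta_i=\frac1r\sum_l1_E(x_i,z_l).$$

Enlarge the sum over permutations to a sum over all maps $[r]\to[r]$. Since $\beta\psi\le1/\varepsilon$, the average is at most

$$\frac{r^r}{r!}\prod_i\Big(\psi_i+\frac{\eta_i}\varepsilon\Big)\le e^r\prod_i(1+\psi_i)\prod_i\Big(1+\frac{\eta_i}\varepsilon\Big)\le(2e)^r\prod_i(1+\psi_i).$$

The last step uses the AM–GM inequality and $r^{-1}\sum_i\eta_i\le\varepsilon$.

Given the $z_l$, the $\psi_i$ are independent with means at most one, so their product contributes at most $2^r$. The first product in (5) then contributes $2^r$. Hence (5) is at most $(8e\tau)^r$. Summing over $r\ge0$ gives $\mathbb E\beta^{k(W)}\le e^{8e\tau}$, and Jensen's inequality finishes the proof. ∎

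**Lemma C.4** (Weak learning)**.** *There is an absolute constant $C_1$ with the following property. Let $W$ be a filtered sample labeled by $f\in\mathcal F$. Suppose that $\Lambda\le S\,\mu\times\nu$, each $\Lambda_j$ has mass at most $1/32$, and $\tau\ge C_1v\ell^3$. Then*

$$\mathbb E\,\Lambda\{h_W\ne f\}\le\tau/16.$$

*Proof.* Fix a nonempty $W$. All the leave-one-out predictions $h_{W-\xi}(\xi)$, for $\xi\in W$, use the same cover $\mathcal C=\mathcal C(\pi_W)$. Let $\mathrm{mis}(g)$ count the mistakes of $g$ on $W$, and define the distribution $\omega(g)=2^{-\mathrm{mis}(g)}/Z$ on $\mathcal C$.

Removing one example at most doubles each normalized weight. A wrong plurality prediction at $\xi$ therefore implies $\omega\{g:g(\xi)\ne f(\xi)\}\ge1/4$. The number of leave-one-out errors is thus at most

$$4\,\mathbb E_\omega\mathrm{mis}=4\Big(\frac{H(\omega)}{\log2}-\log_2Z\Big)\le4\Big(\log_2|\mathcal C|+\min_{g\in\mathcal C}\mathrm{mis}(g)\Big).$$

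Let $E(W)$ be the set where $f$ differs from its nearest element of $\mathcal C$ under $\pi_W$. Then $\min_g\mathrm{mis}(g)\le k(W)$. By Lemmas C.2 and C.3, the expected number of leave-one-out errors is at most

$$Cv\ell^2+\frac{32e\tau}{\log(C_1/C)}\le\frac\tau{32}$$

for large enough $C_1$.

This expectation equals $\sum_j\mathbb E\,\Lambda_j\{h_{W_{-j}}\ne f\}$, where $W_{-j}$ omits source $j$. Since $\Pr\{W\ne W_{-j}\}\le1/32$, replacing each $W_{-j}$ by $W$ adds at most $\tau/32$. ∎

For $s\in[N]$, *FedGrid at scale $s$* uses (2) and (3) with $S=\rho s$, together with

$$t=\lceil16C_1v\ell^3\rceil,\quad T=\lceil8\ell\rceil,\quad R=T(\lceil\log_2N\rceil+2),\quad\lambda_*=\frac s{64RN}. \tag{6}$$

It runs at most $R\le C\ell^2$ rounds and uploads at most $U:=32Rt\le Cv\ell^5$ examples.

**Lemma C.5** (Boosting)**.** *If the labels come from $f\in\mathcal F$, the output $\hat h$ at scale $s$ satisfies*

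$$\mathbb E\,P\{\hat h\ne f\}\le C\ell^6V(\rho s)/s.$$

*Proof.* We first analyze the process with the abort rule removed. Since $f$ is fixed, each $w_k$ is a function of the cell.

*Reusing the data.* Condition on the history, meaning the indices, contents and rounds of all uploads so far. This fixes all past rates and weight functions, and the likelihood of the history factors over examples. The remaining examples are therefore independent. Example $j$ has law proportional to

$$P_j(\xi)\prod_{\text{past rounds}}(1-\lambda w(\xi)).$$

The product lies in $[1/2,1]$, because $R\lambda_*\le1/64$. So this law lies between $P_j/2$ and $2P_j$.

The next round of stage $k$, at rate $\lambda$, is thus a filtered sample with

$$\frac\lambda2\,w_k\!\!\sum_{j\text{ remaining}}\!\!P_j\ \le\ \Lambda\ \le\ 2\lambda\,w_k\!\!\sum_{j\text{ remaining}}\!\!P_j\ \le\ S\,\mu\times\nu. \tag{7}$$

Each source has mass at most $\lambda_*\le1/64$.

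*Sizes of the rounds.* Call a round *typical* if its size differs from its conditional mean $\tau$ by at most $\tau/2+t/4$. By Bernstein's inequality, all rounds are typical except with probability $2Re^{-t/20}$. This is at most $1/N$, after enlarging $C_1$ if needed.

A round at the lowest rate has $\tau\le1$. Any other round has at most twice the rate of an earlier probe in its stage that returned fewer than $t$ examples. If that probe was typical, its mean was at most $5t/2$. By (7), the later round then has mean at most $20t$. So while rounds are typical, each has fewer than $32t$ uploads and no abort occurs.

*One stage.* Condition on a history up to the last round of stage $k$ in which all rounds were typical. At most $U$ examples have been uploaded. Let $\bar w=\mathbb E_Pw_k$. We claim

$$\mathbb E\big[\mathbb E_P[w_k1_{h_k\ne f}]\mid\text{history}\big]\le\frac{\bar w}4+\frac{2U}s. \tag{8}$$

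This is immediate if $\bar w\le2U/s$. Otherwise $N\bar w\ge2U$, and (7) shows that the last round has

$$\lambda N\bar w/4\le\tau\le2\lambda N\bar w.$$

If $\lambda=\lambda_*$, then $\lambda N\bar w\ge t$ by (6). If $\lambda<\lambda_*$, a typical probe at rate $\lambda$ returned at least $t$ examples. Its mean was then at least $t/2$, so $\lambda N\bar w\ge t/4$. In both cases $\tau\ge t/16$.

Lemma C.4 now gives $\mathbb E\,\Lambda\{h_k\ne f\}\le\lambda N\bar w/8$. On the other hand, (7) gives

$$\Lambda\{h_k\ne f\}\ge\frac\lambda2\big(N\,\mathbb E_P[w_k1_{h_k\ne f}]-U\big).$$

Together these prove (8).

*Combining the stages.* Let $e_k(\xi)$ count the errors of $h_1,\dots,h_k$ at $\xi$. From $\Phi_{k-1}(e)=\frac14\Phi_k(e+1)+\frac34\Phi_k(e)$ we get

$$\Phi_k(e_k)-\Phi_{k-1}(e_{k-1})=w_k\big(1_{h_k\ne f}-\tfrac14\big).$$

The final vote errs only where $\Phi_T(e_T)=1$. Hoeffding's inequality gives $\Phi_0(0)\le e^{-T/8}\le1/N$. Sum over $k$ and apply (8), charging $1/N$ per stage for atypical histories and $1/N$ for aborting:

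$$\mathbb E\,P\{\hat h\ne f\}\le\frac2N+T\Big(\frac{2U}s+\frac1N\Big)\le\frac{C\ell^6v}s.\qquad∎$$

**Lemma C.6** (Agnostic upper bound)**.** $\mathcal R_{\rm agn}\le C\ell^7\Gamma$.

*Proof.* If $V(\rho N)\ge N$, then $\Gamma=1$ and the claim is trivial. Assume otherwise. For $0\le i\le I:=\lfloor\log_2N\rfloor$, put $s_i=2^i$ and $v_i=V(\rho s_i)$. Let $U_i$ be the upload bound at scale $s_i$, which is nondecreasing in $i$.

*Candidate predictors.* A *description at level $i$* lists at most $U_i$ example indices, each with an arbitrary label and a stage number. With the training cells, it determines multisets $W_1,\dots,W_T$, and hence a plurality vote at scale $s_i$. We add one description for the constant predictor. There are at most $e^{CU_i\ell}$ descriptions. Let $\mathcal H_i$ be the resulting set of predictors.

*Uniform deviations.* Write $d(h,h')=P\{h\ne h'\}$, and let $\hat d$ and $\hat{\mathcal L}$ be the empirical versions of $d$ and $\mathcal L$. Fix descriptions at levels $i$ and $i-1$, and condition on the at most $2U_i$ examples they name. The two predictors $h,h'$ are then fixed. Their loss differences on the other examples are independent, with total variance at most $Nd(h,h')$. The same holds for their disagreement indicators. The named examples affect each deviation by at most $4U_i/N$.

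Put $b_i=CU_i\ell/N$. By Bernstein's inequality and a union bound, the following hold with probability at least $1-1/N$, for all $i\ge1$, $h\in\mathcal H_i$ and $h'\in\mathcal H_{i-1}$:

$$|(\mathcal L-\hat{\mathcal L})(h)-(\mathcal L-\hat{\mathcal L})(h')|\le\sqrt{d\,b_i}+b_i,\qquad|d-\hat d|\le\sqrt{d\,b_i}+b_i.$$

In the same event we include $|\mathcal L-\hat{\mathcal L}|\le\sqrt{b_0}+b_0$ on $\mathcal H_0$.

The second inequality gives $d\le2\hat d+3b_i$ and $\hat d\le2d+2b_i$. So every chain $\mathbf h\in\mathcal H_0\times\dots\times\mathcal H_I$ satisfies

$$|(\mathcal L-\hat{\mathcal L})(h_I)|\le\mathrm{pen}(\mathbf h):=\sqrt{b_0}+b_0+3\sum_{i=1}^I\Big(\sqrt{\hat d(h_i,h_{i-1})\,b_i}+b_i\Big).$$

*The learner.* Choose a chain minimizing $\hat{\mathcal L}(h_I)+\mathrm{pen}(\mathbf h)$ and output its last element $\hat h$.

For the analysis, fix $f\in\mathcal F$. Let $h_i^*\in\mathcal H_i$ be the output of FedGrid at scale $s_i$ on the training cells relabeled by $f$. On the event above,

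$$\mathcal L(\hat h)\le\mathcal L(f)+d(h_I^*,f)+2\,\mathrm{pen}(\mathbf h^*).$$

Lemma C.5 gives $\mathbb E\,d(h^*_i,h^*_{i-1})\le\min\{1,C\ell^6v_i/s_i\}$ and $\mathbb E\,d(h_I^*,f)\le C\ell^6v_I/N$. Also $b_i\le C\ell^6v_i/N$. By Jensen's inequality,

$$\mathbb E\mathcal L(\hat h)-\mathcal L(f)\le\frac1N+C\ell^6\sum_{i=0}^I\Big(\min\Big\{\sqrt{\frac{v_i}N},\frac{v_i}{\sqrt{s_iN}}\Big\}+\frac{v_i}N\Big).$$

We bound each term by $\Gamma$. First, $1/N\le v_i/N\le D(N)/N\le\Gamma$. If $v_i\le s_i$, then $v_i=D(s_i)$, so $v_i/\sqrt{s_iN}\le\Gamma$. If $s_i<v_i<N$, then $V(\rho v_i)\ge v_i$. In that case $D(v_i)=v_i$, so $\sqrt{v_i/N}\le\Gamma$. Since $I+1\le C\ell$, the lemma follows. ∎

**Lemma C.7** (Placing the clients)**.** *For each $s\in[N]$, there are $z_1,\dots,z_M$, marginals satisfying (1), and a shattered set $\Sigma$ with $|\Sigma|\ge D(s)/2$ and $P(\xi)\ge1/(8s)$ for all $\xi\in\Sigma$.*

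*Proof.* Take $D(s)$ shattered cells in a grid $A\times B$ with $|A||B|\le\rho s$ and $|B|\le M$. Keep the $\lceil|B|/2\rceil$ fullest columns and discard any that are empty. This leaves a set $\Sigma$ with $D(s)/2\le|\Sigma|\le s$, lying in $L\le\lceil M/2\rceil$ columns. Let column $l$ contain $u_l\ge1$ of its cells, and put

$$\omega_l=\frac12\Big(\frac1L+\frac{u_l}{|\Sigma|}\Big).$$

Assign $1+\lfloor M\omega_l/2\rfloor\ge M\omega_l/2$ clients to column $l$. Since $\sum_l\omega_l=1$, this uses at most $\lceil M/2\rceil+\lfloor M/2\rfloor=M$ clients. Assign any others to the first column.

Clients in column $l$ draw inputs uniformly from a set $A_l\subseteq A$ that contains the column's shattered rows and has size $\max\{u_l,\lceil|A|/\rho\rceil\}$. Then (1) holds with $\mu$ uniform on $A$. Moreover,

$$|A_l|\le u_l+|A|/\rho\le u_l+s/L\le4\omega_ls.$$

Each cell of $\Sigma$ in column $l$ therefore has mass at least $(\omega_l/2)/(4\omega_ls)=1/(8s)$. ∎

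**Lemma C.8** (Agnostic lower bound)**.** $\mathcal R_{\rm agn}\ge c\,\Gamma$.

*Proof.* Fix $s\in[N]$ and apply Lemma C.7. Draw $\sigma$ uniformly from $\{0,1\}^\Sigma$. For $\xi\in\Sigma$, put $\gamma_\xi=1/(8\sqrt{NP(\xi)})\le1/2$. Label $\xi$ by $y_{\sigma_\xi}(\xi)$ with probability $(1+\gamma_\xi)/2$, and by $y_{1-\sigma_\xi}(\xi)$ otherwise. Label all other cells uniformly on $\mathcal Y$.

Then $f_\sigma$ is Bayes optimal, and any other prediction at $\xi\in\Sigma$ has conditional excess loss at least $\gamma_\xi$. Flipping $\sigma_\xi$ changes the law of the data by a KL divergence of at most $4\gamma_\xi^2NP(\xi)=1/16$. By Pinsker's inequality, each client's prediction at $\xi$ differs from $y_{\sigma_\xi}(\xi)$ with probability at least $1/4$. The expected excess risk is thus at least

$$\frac14\sum_{\xi\in\Sigma}P(\xi)\gamma_\xi=\frac1{32}\sum_{\xi\in\Sigma}\sqrt{\frac{P(\xi)}N}\ge\frac{c\,D(s)}{\sqrt{sN}}.\qquad∎$$

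In the realizable case, labels outside $\Sigma$ may reveal $\sigma$. We handle this by finding a sampling rate at which new labels are still informative.

**Lemma C.9** (Realizable lower bound)**.** *Under Assumption 3.2, $\mathcal R_{\rm real}\ge c\,D(N)/(N\ell^2)$.*

*Proof.* Write $D=D(N)$ and apply Lemma C.7 with $s=N$. Label by $f_\sigma$ for a uniformly random $\sigma$. Let $\mathbf x$ collect the $N$ inputs, and let $y_j$ be the label of example $j$.

Make each example *active* independently with probability $\theta$, and replace the inputs of inactive examples by $x_\perp$. This is a realizable population with marginals $\theta q_m+(1-\theta)\delta_{x_\perp}$. It satisfies (1) with base measure $\theta\mu+(1-\theta)\delta_{x_\perp}$.

*Choosing $\theta$.* Let $\mathcal A$ be the active set and $G(\theta)=H(y_{\mathcal A}\mid\mathbf x,\mathcal A)$. This is a polynomial in $\theta$ with $G(0)=0$. Differentiating and using the chain rule for entropy,

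$$G'(\theta)=\sum_jH\big(y_j\mid\mathbf x,\ \mathcal A\setminus\{j\},\ y_{\mathcal A\setminus\{j\}}\big)\le N\log|\mathcal Y|. \tag{9}$$

At $\theta=1/2$, each cell of $\Sigma$ is observed with probability at least $1-e^{-1/16}$. The labels on $\Sigma$ encode independent fair bits, so

$$G(1/2)\ge(1-e^{-1/16})|\Sigma|\log2\ge D/50.$$

At $\theta_0=1/(100N\log|\mathcal Y|)$, (9) gives $G(\theta_0)\le D/100$. Since $\int_{\theta_0}^{1/2}d\theta/\theta\le C\ell$, some $\theta\le1/2$ has

$$\theta G'(\theta)\ge cD/\ell.$$

Fix this $\theta$ and put $\eta=G'(\theta)/N\ge c/(N\ell)$.

*From entropy to error.* Let $r_j$ be the Bayes error of guessing $y_j$ from the conditioning variables in (9), and let $\bar r$ be the average of the $r_j$. Fano's inequality and concavity give

$$\eta\le\bar r\log\frac{e|\mathcal Y|}{\bar r}\le\bar r\log\frac{2|\mathcal Y|}\eta+\frac\eta2.$$

The second step uses $r\log(eu/r)\le u$ with $u=\eta/2$. Hence $\bar r\ge c\eta/\ell$.

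Consider the client that owns example $j$. With probability $\theta(1-\theta)$, its test example is active and example $j$ is inactive. On this event, the original content of example $j$ has the same joint law with the training data as the test example. The client's expected error is therefore at least $\theta(1-\theta)r_j$. Averaging over $j$, every learner has expected error at least

$$\frac{\theta\bar r}2\ge\frac{c\,\theta G'(\theta)}{N\ell}\ge\frac{cD}{N\ell^2}.\qquad∎$$

We can now complete the proof of Theorem C.1.

*Proof.* For part 1, run FedGrid at scale $s=N$. If $V(\rho N)\le N$, then $V(\rho N)=D(N)$, and the claims follow from Lemma C.5 and the bounds after (6). Otherwise $D(N)=N$, so the error and upload bounds are trivial and the round bound is unchanged. Part 2 is Lemma C.9. Part 3 follows from Lemmas C.6 and C.8. ∎
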